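# Repeated Safe Screening and the Smoothed Complexity of ℓ₀-Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that safe screening, applied repeatedly, solves ℓ₀-regression exactly in time exponential only in the squared correlations between features. The signal is arbitrary, and the only randomness in the data is Gaussian noise in the response. Up to logarithms and the penalty-to-noise ratio, the exponent is the sum of squared correlations when the model matrix has full column rank. In high dimensions it is $q+k\delta^2$, where $k$ bounds the model size and $\delta$ is the restricted isometry constant after $q$ factors are removed. For Gaussian model matrices with $m$ rows, this replaces the $n^k$ cost of enumeration by $\exp(\tilde O(k^2/m))$, whether or not the support is recoverable. The dependence on the squared correlations is nearly optimal under the exponential time hypothesis. We also give instances that our method solves in polynomial time, while branch-and-bound with any perspective relaxation needs exponential time.

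## 1. Introduction

Sparse regression with a ridge term is usually posed in one of two forms:

$$\min_{x\in\mathbb R^n}\ \|y-Ax\|^2+\tfrac1\gamma\|x\|^2+\mu\|x\|_0, \tag{REG}$$

$$\min_{x\in\mathbb R^n}\ \|y-Ax\|^2+\tfrac1\gamma\|x\|^2\quad\text{s.t. }\|x\|_0\le k. \tag{CARD}$$

Here $A\in\mathbb R^{m\times n}$ and $\gamma\in(0,\infty]$, and $\gamma=\infty$ gives best subset selection. These problems are NP-hard (Natarajan, 1995), and fine-grained conjectures imply that enumeration is essentially optimal in the worst case (Gupte and Vaikuntanathan, 2021). Nevertheless, mixed-integer methods solve many statistical instances to optimality (Bertsimas et al., 2016).

Atamtürk and Gómez (2020) introduce *safe screening rules* for both problems. Their rules fix a variable when its reduced cost in the perspective relaxation exceeds the optimality gap, and they yield large speedups in experiments. Later work applies such rules at every node (Guyard et al., 2021), derives cuts from them (Tan and Wang, 2025), and uses semidefinite relaxations (Hou et al., 2026). These papers prove that screening is safe, but do not bound the work that remains.

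Guarantees for exact solution are mainly of two kinds. Some require a sparse model or Gram matrix (Del Pia et al., 2020; Bhathena et al., 2026). Others show that a relaxation is exact on random designs when the true coefficients are large enough to be recovered (Pilanci et al., 2015); see also the relaxation gap bounds of Cifuentes and Li (2026). Neither kind covers a dense matrix with many coefficients near the selection threshold, which is the typical situation at high noise.

Smoothed analysis (Spielman and Teng, 2004) is natural here, since the regression model already includes a perturbation. Standard results for integer programs randomize each coefficient of a linear function independently (Beier and Vöcking, 2006), or the entire instance (Dey et al., 2023). In regression only $y$ is noisy, and the resulting perturbation of $A'y$ is correlated, and singular when $n>m$.

### Contributions and outline

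We give a screening algorithm whose running time is bounded under response noise alone, for a fixed model matrix and an arbitrary signal. The noise affects the running time but not correctness. The exponent is *quadratic* in the correlations and in $\gamma$. To our knowledge, no comparable bound is known for exact ℓ₀-regression.

The algorithm branches on the correlations between the features and the residual. A small number of branches halves the uncertainty in most of these correlations at once. Screening then fixes more variables, and the next halving costs no more than the previous one.

Several ingredients are borrowed:

- The coordinate and swap optimality conditions are standard (Beck and Eldar, 2013; Hazimeh and Mazumder, 2020).
- Pardalos and Rodgers (1990) fix binary variables from ranges of partial derivatives.
- Guessing such derivatives and fixing the clear-cut variables underlies approximation schemes for dense problems (Arora et al., 1999; Karpinski and Schudy, 2009).
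- Our covering step uses the relaxation method of Agmon (1954).
- Our counting argument is in the spirit of the witness arguments of Beier and Vöcking (2006) and Moitra and O'Donnell (2012).

Section 2 normalizes the problems. Section 3 states the screening rule and the main theorems, discusses the cost, and gives the proofs. Section 4 proves lower bounds, and Section 5 concludes.

## 2. Normalized formulations & stable solutions

Throughout,

$$y=y_0+\sigma w,\qquad w\sim N(0,I_m), \tag{1}$$

where $y_0\in\mathbb R^m$ is arbitrary. Running times count operations on real numbers, and algorithms may draw random numbers. We write $\lambda(S)=\sum_{i\in S}\lambda_i$.

Let $U\in\mathbb R^{m\times q}$ be a given matrix with orthonormal columns, which represent common factors. The case $q=0$ is allowed. Put

$$\tilde A=(I-UU')A,\quad \Theta=\operatorname{diag}\big(\|\tilde A_i\|^2+1/\gamma\big)^{-1/2},\quad B=\tilde A\Theta,\quad F=\Theta A'U,\quad c=B'y.$$

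Let $E$ be $B'B$ with its diagonal set to zero. The noise $\xi=c-B'y_0$ has covariance $\Sigma=\sigma^2B'B$. Replacing $x$ by $\Theta x$ turns the quadratic part of both objectives into

$$f(x)=\|y\|^2-2(c+FU'y)'x+x'Qx,\qquad Q=I+E+FF'.$$

Write $\varepsilon=y-A\Theta x$, $g=U'\varepsilon$ and $u=c+Fg-Ex$. Then $\nabla f(x)=2(x-u)$. The *fit on $S$* is the minimizer of $f$ over vectors supported in $S$. It has $0\le f(x)=\|y\|^2-x'Qx$, and satisfies

$$x_S=u_S,\qquad x'Qx\le\|y\|^2,\qquad \|g\|\le\|\varepsilon\|\le\|y\|. \tag{2}$$

For $t\ge0$ and $\omega\in\mathbb R^n_+$, call $(x,S)$ **$(t,\omega)$-stable** for the data $(E,c)$ if, with $u=c-Ex$,

$$x_i=u_i,\ \ |u_i|\ge t-\omega_i\quad(i\in S),\qquad\qquad x_i=0,\ \ |u_i|\le t+\omega_i\quad(i\notin S).$$

We write $z$ for the indicator vector of $S$. When $q=0$, minimizing over one coordinate shows that every optimal solution of (REG), with its support, is $(\sqrt\mu,0)$-stable.

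## 3. Repeated screening for (REG) & (CARD)

The screening rule is immediate from the triangle inequality. It requires no upper bound on the objective value.

**Proposition 1 (Safe screening rule).** Any $(t,\omega)$-stable pair with $|(Ex)_i-v_i|\le\rho_i$ satisfies

$$z_i=\begin{cases}0,&\text{if }|c_i-v_i|<t-\omega_i-\rho_i,\\ 1,&\text{if }|c_i-v_i|>t+\omega_i+\rho_i.\end{cases}$$

In the two theorems below, $s$ measures the noise in $c$, and $N$ is any number with

$$N\ge\max\{3,\ m,\ n,\ \|y_0\|/\sigma,\ \sigma/s,\ \|F\|_F\}.$$

The algorithms are given $N$, $\sigma$ and the parameters in the hypotheses.

**Theorem 1 (Full column rank).** Let $q=0$ and let $A$ have full column rank. Put

$$s^2=\min_i\operatorname{Var}(c_i\mid c_j,\ j\ne i),\qquad \Delta=(1+\mu/s^2)\,\|E\|_F^2 .$$

There is a randomized algorithm that solves (REG) for every $y$ and, under (1), has expected running time

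$$N^{O(1)}\exp\big(O(\Delta\log^2N)\big).$$

If $\Delta\le10^{-5}$, the expected running time is $N^{O(1)}$.

**Theorem 2 (High dimensions and factors).** For each $\kappa\ge1$ there is a constant $C_\kappa$ with the following property. Let $k\ge\log N$ and $K=C_\kappa k$, and suppose that

$$\|E_{SS}\|\le\delta,\qquad s^2I\preceq\Sigma_{SS}\preceq\kappa s^2I\qquad\text{whenever }|S|\le K. \tag{3}$$

**(a)** There is a randomized algorithm that solves (REG) for every $y$ for which some optimal solution has at most $k$ nonzeros. Under (1), with probability $1-O(1/N)$ its running time is at most

$$N^{O(1)}\exp\Big(O\big((1+\mu/s^2)(q+k\delta^2)\log^4N\big)\Big).$$

**(b)** If $q=0$, there is a randomized algorithm that solves (CARD) for every $y$. The same bound holds with $\mu$ replaced by $\tau_*^2$, where $\tau_*=\max_{j\notin S^*}|B_j'\varepsilon^*|$ for the support $S^*$ and residual $\varepsilon^*$ of an optimal solution.

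The implied constants depend only on $\kappa$.

We interpret these bounds in §3.1 and prove them in §3.2.

### 3.1. Computational cost

*The penalty.* The ratio $\sqrt\mu/s$ is the selection threshold in units of noise. Consider unit-norm columns and $\gamma=\infty$. In Theorem 1, $\sigma^2/s^2$ is then the largest variance inflation factor. When this is bounded, the customary penalties $2\sigma^2$, $\sigma^2\log m$ and $2\sigma^2\log n$ all give $\mu/s^2=O(\log N)$.

*The model matrix.* For unit-norm columns and $q=0$ we have $E=\bar\gamma(A'A-I)$, where $\bar\gamma=\gamma/(1+\gamma)$. When $\mu/s^2$ is polylogarithmic, the exponents are as follows, up to logarithmic factors.

| Model matrix | Exponent |
|---|---|
| Full column rank | $\bar\gamma^2\sum_{i\ne j}(A_i'A_j)^2$ |
| Bounded restricted condition number | $\bar\gamma^2k$ |
| Restricted isometry constant $\delta_A\le1/2$ | $\bar\gamma^2\delta_A^2k$ |
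| Normalized i.i.d. Gaussian, $m\ge Ck\log n$ | $\bar\gamma^2k^2/m$ |

The last row uses the standard high-probability estimate $\delta_A^2=O(k\log n/m)$. The exponent $k^2/m$ also arises in the different problem of certifying restricted isometry (Ding et al., 2021). Strong correlations along $q$ factors add only $q$ to the exponent in Theorem 2(a).

*The ridge parameter.* For unit-norm columns, the reference value $\gamma_0$ in the experiments of Atamtürk and Gómez (2020) is at most $1/k$. At the thresholds above, Theorem 2 gives polynomial time for $\gamma$ up to $k^{-1/2}$, within logarithmic factors, on every matrix of bounded restricted condition number.

### 3.2. Derivation of the running times

#### 3.2.1. The screening cascade

Call a random vector $c$ **$\phi$-smooth** if, for every index set $J$, the conditional density of $c_J$ given the other coordinates is at most $\phi^{|J|}$.

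**Proposition 2.** Let $E$ be symmetric with zero diagonal. Let $t\ge0$, $\phi>0$ and $R\ge\underline\omega>0$, and let $\omega_i\ge\underline\omega$ for all $i$. Put

$$D=(3+32t\phi)^2\|E\|_F^2,\qquad T=\lfloor16D\rfloor,\qquad L=2+\log_{8/5}(nR^2/\underline\omega^2).$$

For every $c$, the algorithm below lists a family of sets that includes $S$ for every $(t,\omega)$-stable pair $(x,S)$ with $\|Ex\|_\infty\le R$. If $c$ is $\phi$-smooth, its expected running time is at most

$$(n+T+L)^{O(1)}\Big[\,2\,(2n+1)^T\exp\Big(16\phi\sum_i\omega_i\Big)\Big]^L .$$

A node of the algorithm stores centers $v_i$ and radii $\rho_i$, and marks each variable as free, fixed to zero, or fixed to one. It *contains* a stable pair if the pair agrees with the fixings and $|(Ex)_i-v_i|\le\rho_i$ for all $i$. At the root all variables are free, $v=0$ and $\rho_i=R$.

At any node, let $b_i=t/\rho_i$ if $i$ is free and $b_i=0$ otherwise. Define

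$$a_i=3+b_i,\qquad \Psi=\sum_ia_i\rho_i^2,\qquad \nu_i=\sum_ja_jE_{ij}^2 .$$

For singletons and pairs, set $W_{\{i\}}=6b_i\|E_i\|^2$ and $W_{\{i,j\}}=2b_ib_jE_{ij}^2$, and let $W$ be the sum of all $W_J$. Then

$$\sum_ia_i\nu_i=9\|E\|_F^2+W.$$

Put $r=D-9\|E\|_F^2$. The algorithm repeats the following round on every branch.

1. **Screen.** Apply Proposition 1 to each free variable.
2. **Branch on ties.** Branch on $z_i$ for each free $i$ with $\rho_i\le\omega_i$, in increasing order of $i$.
3. **Branch on interactions.** While $W>r$, draw $J$ with probability $W_J/W$ and branch on all values of $z_J$.
4. **Refine.** If no variable is free, output the set fixed to one. Otherwise, let $\hat x_i=c_i-v_i$ for variables fixed to one and $\hat x_i=0$ for the others. Let
$$\mathcal A=\{i:4D\rho_i^2\ge\Psi\nu_i\}.$$
For $i\in\mathcal A$ with $\nu_i>0$, let $d^i=\frac{\rho_i}{2\nu_i}(a_jE_{ij})_{j=1}^n$, and let $d^i=0$ for other $i$. Create one child for each of the $(2n+1)^T$ sequences of $T$ terms from $0,\pm d^1,\dots,\pm d^n$. In that child, let $\tilde x$ be $\hat x$ plus the sum of the terms. For each $i\in\mathcal A$, set $v_i=(E\tilde x)_i$ and halve $\rho_i$.

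*Proof of Proposition 2.*

*Safety.* Steps 1–3 lose no stable pair. Suppose a node contains $(x,S)$ at step 4. We claim that $|x_i-\hat x_i|\le a_i\rho_i$ for all $i$. This is clear for fixed variables. A free variable has survived steps 1 and 2, so

$$|x_i|\le|c_i-v_i|+\rho_i\le t+\omega_i+2\rho_i\le a_i\rho_i.$$

In the norm $\|h\|_a^2=\sum_jh_j^2/a_j$ we therefore have $\|x-\hat x\|_a^2\le\Psi$.

Start from $\tilde x=\hat x$. While some $i\in\mathcal A$ has $|(E(x-\tilde x))_i|>\rho_i/2$, add $\pm d^i$ to $\tilde x$, with the sign of that entry. This decreases $\|x-\tilde x\|_a^2$ by

$$\frac{\rho_i\,|(E(x-\tilde x))_i|}{\nu_i}-\frac{\rho_i^2}{4\nu_i}>\frac{\rho_i^2}{4\nu_i}\ge\frac{\Psi}{16D}.$$

The process stops within $T$ steps, so some child contains $(x,S)$.

*Depth.* Steps 1–3 do not increase $\Psi$. At step 4 we have $\sum_ia_i\nu_i\le D$, so the indices outside $\mathcal A$ contribute at most $\Psi/4$ to $\Psi$. Every other term is at least halved. Hence refinement multiplies $\Psi$ by at most $5/8$.

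Initially $\Psi=n(3R^2+tR)$. Refinement requires a free variable with $\rho_i>\underline\omega$, and thus $\Psi>3\underline\omega^2+t\underline\omega$. So every path has at most $L$ rounds.

*Size.* Describe a root-to-leaf path by a *word*. For each round, the word lists the letters $(i,z_i)$ of step 2, the letters $(J,z_J)$ of step 3, and the child chosen in step 4, if any. Let $\theta=8t\phi$. Assign weights to letters as follows:

- a step 2 letter has weight $8\phi\omega_i$;
- a step 3 letter has weight $6\theta\|E_i\|^2/r$ if $J=\{i\}$, and $2\theta^2E_{ij}^2/r$ if $J=\{i,j\}$;
- a step 4 letter has weight one.

If $r=0$, then $W=0$ and step 3 never branches. We claim that a fixed word occurs with probability at most the product of its weights.

Let $\mathcal B$ be the set of variables on which the word branches, ordered by time of branching. *Replay* the word by making the choices it dictates and omitting step 1 for variables in $\mathcal B$. If the word occurs, the replay coincides with the actual path, because screening did not fix those variables.

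For $i\in\mathcal B$, the replay does not read $c_i$ before branching on $i$. Consequently, the values $(v_i,\rho_i)$ at that moment depend only on the coordinates of $c$ outside $\mathcal B$ and on earlier coordinates in $\mathcal B$. Using these values, define

$$\chi_i=\begin{cases}\mathbf 1\{\,||c_i-v_i|-t|\le2\omega_i\},&\text{if $i$ is branched on in step 2},\\[2pt] (t/\rho_i)\,\mathbf 1\{\,||c_i-v_i|-t|\le2\rho_i\},&\text{if $i$ is branched on in step 3}.\end{cases}$$

If the word occurs, all the indicators equal one, since each $i\in\mathcal B$ survived step 1 of its round. Each draw in step 3 has probability at most $W_J/r$. Given $c$, the probability of the word is therefore at most $\prod_{i\in\mathcal B}\chi_i$, times a factor $6\|E_i\|^2/r$ or $2E_{ij}^2/r$ for each draw.

Condition on the coordinates outside $\mathcal B$, bound the density by $\phi^{|\mathcal B|}$, and integrate from the last variable of $\mathcal B$ to the first. Whatever the earlier coordinates are, $\phi\int\chi_i\,dc_i$ is at most $8\phi\omega_i$ in the first case and $\theta$ in the second. This proves the claim.

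It remains to sum the weights in one round. The step 2 lists have total weight at most $\prod_i(1+16\phi\omega_i)$. Since $r=(24\theta+16\theta^2)\|E\|_F^2$, the step 3 letters have total weight

$$(12\theta+4\theta^2)\|E\|_F^2/r\le1/2 .$$

Sequences of step 3 letters thus have total weight at most 2. Step 4 contributes $(2n+1)^T$. Summing over words of at most $L$ rounds bounds the expected number of leaves, and the work along each path is polynomial in $n+T+L$. ∎

#### 3.2.2. Derivation of Theorem 1

*Proof of Theorem 1.* If $\|y\|>4N\sigma$, enumerate all supports. This has probability at most $e^{-2N^2}$, so its expected cost is polynomial.

Otherwise, let $x$ be optimal. Since $Q\succeq B'B$ and $(\Sigma^{-1})_{ii}\le s^{-2}$, (2) gives $|x_i|\le(\sigma/s)\|y\|$. Since $Q_{ii}=1$, it also gives $|(Qx)_i|\le\|y\|$. Hence $\|Ex\|_\infty\le R:=8N^2\sigma$.

The conditional precision matrix of $c_J$ is $(\Sigma^{-1})_{JJ}$. By Hadamard's inequality its determinant is at most $s^{-2|J|}$, so $c$ is $(1/s)$-smooth.

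Apply Proposition 2 with $t=\sqrt\mu$, $\phi=1/s$ and $\omega_i=s/n$, and return the best fit on a listed set. We have $L=O(\log N)$, $\phi\sum_i\omega_i=1$ and $D\le1033\Delta$. If $\Delta\le10^{-5}$, then $T=0$. ∎

*Remark 1.* The proof applies to every coordinatewise minimum of (REG). The algorithm therefore lists all of them, and the same bound holds for their expected number.

#### 3.2.3. Reduction to few candidates

When $n>m$, the vector $c$ has no density. We therefore first reduce the problem to $O(k)$ candidates. Selecting them from $c$ could destroy smoothness, so we select them from a noisier copy, as in randomized selective inference (Tian and Taylor, 2018).

Assume (3). Constants $C$ depend only on $\kappa$, and $C_\kappa$ is taken large enough for all the sets used below. Given a scale $\tau\ge0$, put

$$\ell=\log N,\quad \eta=\frac{s}{\sqrt\ell},\quad \epsilon=\frac{s}{N^2},\quad \beta=\tau+s\sqrt\ell,\quad X=2000\,\kappa k\,\frac{\delta^2\beta^2}{\eta^2}.$$

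Thus $X=O((1+\tau^2/s^2)k\delta^2\ell^2)$. If $X\ge k$, we enumerate the supports of size at most $k$, in time $N^{O(1)}e^{O(X\ell)}$. So assume $X<k$, which implies $\delta\le1/8$ and $\delta\tau\le\eta/8$. Moreover,

$$\|d\|_0\le2k,\ \ \|d\|\le44\beta\sqrt{\kappa k}\quad\Longrightarrow\quad\#\{i:|(Ed)_i|>\eta\}\le X. \tag{4}$$

Indeed, $\lfloor X\rfloor+1\le k$ such entries would have squared norm exceeding $\delta^2\|d\|^2$, contrary to (3).

Draw an independent $\xi'\sim N(0,\Sigma)$, and put $\tilde c=c+\alpha\xi'$ with $\alpha=1/(4\sqrt\kappa\,\ell)$. The event

$$\mathcal G=\{\|\xi\|_\infty\le4s\sqrt{\kappa\ell},\ \ \|\tilde c-c\|_\infty\le\eta,\ \ \|y\|\le4N\sigma\}$$

has probability $1-O(N^{-3})$. The algorithm checks the last two conditions and resorts to enumeration if either fails.

A **subproblem** consists of index sets $H\subseteq\Omega$, a vector $h$, a threshold $t\le\tau$, and tolerances $\omega_i\ge\epsilon$ with $\omega_i\le\eta$ outside $H$. None of these depends on $y$. Its **solutions** are the $(t,\omega)$-stable pairs for the data $(E,c+h)$, restricted to $\Omega$, that satisfy $H\subseteq S$, $|S|\le k$ and $\|x\|\le9N\sigma$.

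**Lemma 1.** From $\tilde c$ alone, one can in polynomial time either discard a subproblem or compute sets $P,V\subseteq\Omega$, with the following guarantees.

(i) If $\|\tilde c-c\|_\infty\le\eta$ and $(x,S)$ is a solution, then the subproblem is not discarded, $|P\setminus S|\le X$, and $|S\setminus(V\cup H)|\le X$.

(ii) Fix $\lambda\in[0,1]^\Omega$, $\Lambda\ge0$ and an integer $1\le p\le K/(146\kappa^2)$. The probability that $\mathcal G$ holds, the subproblem is not discarded, $\lambda(P)\le\Lambda$ and $\lambda(V)>C(\Lambda+X+p)$ is at most $2^{-p}$.

*Proof.* All vectors are restricted to $\Omega$. Run iterative hard thresholding (Blumensath and Davies, 2009): set $x^0=0$, and let $x^{j+1}$ keep the $k$ entries of $\tilde c+h-Ex^j$ of largest magnitude. Let $\bar x$ be the iterate after $C\ell$ steps, and put $\bar u=\tilde c+h-E\bar x$. Discard the subproblem unless

$$\|(\bar u-\bar x)_J\|\le12\beta\sqrt k\qquad\text{for all }|J|\le2k, \tag{5}$$

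which is checked by sorting. Set

$$P=\{i:|\bar u_i|>t+3\eta\},\qquad V=\{i:|\bar u_i|\ge t-3\eta\}.$$

(i) The vector $e=\tilde c+h-(I+E)x$ has $\|e\|_\infty\le t+2\eta\le2\beta$. With $J=S\cup\operatorname{supp}(x^{j+1})$,

$$\|x^{j+1}-x\|\le2\|(e+E(x-x^j))_J\|\le4\beta\sqrt{2k}+\tfrac14\|x^j-x\|.$$

Hence $\|\bar x-x\|\le8\beta\sqrt k$. Since $\bar u-\bar x=e+(I+E)(x-\bar x)$, (5) holds. By (4), $\bar u$ is within $2\eta$ of $c+h-Ex$ in all but $X$ coordinates. Stability now gives both bounds.

(ii) If every outcome in $\mathcal G$ leads to discarding, there is nothing to prove. Otherwise fix one that does not, and call its iterate $x^\circ$. For any other such outcome, the two values of $\tilde c$ differ by at most $10\sqrt\kappa\beta$ in each coordinate. Applying (5) to both outcomes on the union of the supports gives $\|\bar x-x^\circ\|\le44\beta\sqrt{\kappa k}$.

The vector $u^\circ=c+h-Ex^\circ$ is a constant plus $\xi$. Write $M(a)=\lambda(\{i:|u_i^\circ|>t+a\eta\})$. By (4),

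$$M(5)\le\lambda(P)+X,\qquad \lambda(V)\le M(-6)+X .$$

It suffices to bound $M(-6)$ on the event $\mathcal E=\{\|\xi\|_\infty\le4s\sqrt{\kappa\ell},\ M(5)\le\Lambda+X\}$.

Fix $J$ with $|J|=p$ and signs $\varsigma\in\{\pm1\}^J$. Shift $\xi$ by $\zeta=12\eta\,\Sigma_{\cdot J}\Sigma_{JJ}^{-1}\varsigma$, so that $\zeta_J=12\eta\varsigma$. By (3), any $K-p$ entries of $\zeta$ have norm at most $12\kappa\eta\sqrt p$. Hence at most $144\kappa^2p$ entries exceed $\eta$ in magnitude. After the shift, an outcome in $\mathcal E$ therefore satisfies

$$M(6)\le\Lambda':=\Lambda+X+144\kappa^2p.$$

On $\mathcal E$, the shift multiplies the Gaussian density on the range of $\Sigma$ by

$$\exp\big(-12\eta\,\varsigma'\Sigma_{JJ}^{-1}\xi_J-72\eta^2\varsigma'\Sigma_{JJ}^{-1}\varsigma\big)\ge e^{-(48\sqrt\kappa+72)p}.$$

Apply the shift to the outcomes in which $u_J^\circ$ has signs $\varsigma$, and sum over $\varsigma$. This gives

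$$\Pr\Big(\mathcal E,\ \min_{i\in J}|u_i^\circ|>t-6\eta\Big)\le C^p\Pr\Big(M(6)\le\Lambda',\ \min_{i\in J}|u_i^\circ|>t+6\eta\Big).$$

For weights in $[0,1]$ with total $M$, the quantity $p!\sum_{|J|=p}\prod_{i\in J}\lambda_i$ lies between $(M-p)_+^p$ and $M^p$. Multiplying the last display by $p!\prod_{i\in J}\lambda_i$ and summing over $J$ yields

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,(M(-6)-p)_+^p\big]\le(C\Lambda')^p .$$

Markov's inequality completes the proof. ∎

To *process* a subproblem, apply Lemma 1, and also discard the subproblem if $|P|>k+X$. Then run the cascade on every set $\mathcal C=V\cup H\cup Y$ with $Y\subseteq\Omega$ and $|Y|\le X$, using $R=9N\sigma$ and $\phi=1/(\alpha s)$. By (i), this lists the set $S$ of every solution.

The sets $\mathcal C$ depend only on $\tilde c$. Given $\tilde c$, the vector $c$ is Gaussian with covariance $\alpha^2\Sigma/(1+\alpha^2)$. If $|\mathcal C|<K$, then $c_{\mathcal C}$ is conditionally $\phi$-smooth and $\|E_{\mathcal C\mathcal C}\|_F^2\le K\delta^2$. Also $L=O(\ell)$ and $\phi=O(\ell/s)$. By Proposition 2, if every $\mathcal C$ has fewer than $K$ elements, the conditional expected processing time is at most

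$$N^{O(1)}\exp\Big(O\big((1+\tau^2/s^2)k\delta^2\ell^4+\ell^2\max_{\mathcal C}\omega(\mathcal C)/s\big)\Big). \tag{6}$$

#### 3.2.4. Derivation of Theorem 2

With factors, changing one coordinate also changes $F'x$. The other selected variables can compensate for this, at a cost governed by a leverage score. To estimate these scores we use the following theorem of Batson et al. (2012). For vectors $f_i\in\mathbb R^q$, some nonnegative combination of at most $4q$ of the matrices $f_if_i'$ lies between $\frac19\sum_if_if_i'$ and $\sum_if_if_i'$ in the semidefinite order.

*Proof of Theorem 2(a).* Take $\tau=\sqrt\mu$. Let $x$ be optimal, with support $S$ and $|S|\le k$. Write $f_i'$ for the rows of $F$, and put $G_S=I+\sum_{i\in S}f_if_i'$.

*Leverage scores.* Apply the cited theorem to $(f_i)_{i\in S}$. Write the combination in terms of the unit vectors $f_i/\|f_i\|$. Its coefficients are then at most $N^2$. Round them down to multiples of $1/(8q)$, which subtracts at most $I/2$, and add $I$. The result is a matrix $G$ with $G_S/9\preceq G\preceq G_S$, and it belongs to a fixed list of $N^{O(q)}$ matrices.

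The scores $\lambda_i=f_i'G^{-1}f_i$ satisfy $\lambda_i\ge f_i'G_S^{-1}f_i$ and $\lambda(S)\le9q$. Call $i$ *light* if $\lambda_i\le\lambda_*:=\eta/(9\tau+9\eta)$. The set $H$ of elements of $S$ that are not light has size at most

$$\Lambda:=9q/\lambda_*=O\big(q(1+\tau/s)\sqrt\ell\big).$$

*Stability.* For light $i$, let $J=S\setminus\{i\}$ and $\lambda=f_i'G_J^{-1}f_i$. The Sherman–Morrison formula gives $\lambda\le2\lambda_i$. Define $d$ by $d_i=1$, $d_j=-f_j'G_J^{-1}f_i$ for $j\in J$, and $d_j=0$ elsewhere. Then $F'd=G_J^{-1}f_i$ and $\|d_J\|^2+\|F'd\|^2=\lambda$. Since $E_{ii}=0$,

$$\pi:=d'Qd\le1+\lambda+2\delta\sqrt\lambda+\delta\lambda\le1+\delta^2+6\lambda_i.$$

If $i\notin S$, moving along $d$ can lower $f$ by $u_i^2/\pi$, so $u_i^2\le\mu\pi$. If $i\in S$, moving to $x-x_id$ removes $i$ and raises $f$ by $u_i^2\pi$, so $u_i^2\ge\mu/\pi$. Thus each light $i$ satisfies the stability condition for $(E,c+Fg)$, with threshold $\tau$ and tolerance $\tau(\delta^2+3\lambda_i)$.

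By (2), a fixed grid of $N^{O(q)}$ points contains some $\tilde g$ for which $e=F(\tilde g-g)$ has norm at most $\epsilon/2$. Replace $g$ by $\tilde g$, and add $(I+E_{SS})^{-1}e_S$ to $x_S$. This preserves $x_S=u_S$ and changes each $u_i$ by at most $\epsilon$. By (2), the new vector has norm at most $9N\sigma$.

Hence $S$ belongs to a solution of the subproblem in which $\Omega$ consists of $H$ and the light indices, $h=F\tilde g$, $t=\tau$, and

$$\omega_i=\tau(\delta^2+3\lambda_i)+\epsilon\le\eta\quad(i\text{ light}),\qquad\omega_i=\tau+\epsilon\quad(i\in H).$$

*The algorithm.* Process the subproblems for all $e^{O(\Lambda\ell)}$ choices of $(G,H,\tilde g)$ with $|H|\le\Lambda$. Give weight $\lambda_i/\lambda_*$ to light indices and weight zero to $H$. Discard a subproblem also when $P$ has weight above $\Lambda+X$. By Lemma 1(i), this never discards the subproblem constructed above. Return the best fit on a listed set of size at most $k$.

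*Running time.* If $\Lambda\ell>k$, enumeration already meets the bound, so assume $\Lambda\ell\le k$. Apply Lemma 1(ii) with $p=\lceil C(\Lambda+1)\ell\rceil=O(k)$, once with unit weights and once with the weights just defined. With probability $1-O(N^{-3})$, every set $\mathcal C$ of every surviving subproblem has fewer than $K$ elements and weight $O(\Lambda+X+p)$. Then

$$\omega(\mathcal C)\le K\tau\delta^2+n\epsilon+\tau\Lambda+C\eta(\Lambda\ell+X).$$

For $q\ge1$ this uses $p=O(\Lambda\ell)$, and for $q=0$ all $\lambda_i$ vanish.

These properties of the sets $\mathcal C$ depend only on $\tilde c$. Substituting in (6) and summing over subproblems bounds the conditional expected time by the expression in the theorem. Markov's inequality, at the price of a factor $N^3$, completes the proof. ∎

*Proof of Theorem 2(b).* Let $x$ be optimal with support $S$. For $j\notin S$ we have $u_j=B_j'\varepsilon^*$. Put $t_*=\min\{\tau_*,\min_{i\in S}|x_i|\}$. If $|S|<k$, then $\tau_*=t_*=0$.

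Let $i\in S$ minimize $|x_i|$; if $S$ is empty, any $i$ will do below. Setting $x_i$ to zero raises $f$ by $x_i^2$. Optimizing $x_j$ afterwards, for $j\notin S$, lowers it by $(u_j+E_{ij}x_i)^2$. Optimality therefore gives

$$|u_j|\le(1+|E_{ij}|)\,t_*\quad(j\notin S),\qquad |u_j|\ge t_*\quad(j\in S). \tag{7}$$

For $\tau=s,2s,4s,\dots$, process one subproblem for each index $i$ and each multiple $t\in[0,\tau]$ of $\epsilon$. It has $\Omega=\{1,\dots,n\}$, $H=\emptyset$, $h=0$ and $\omega_j=\tau|E_{ij}|+\epsilon$. By (7), $S$ is listed whenever $\tau\ge t_*$.

Stop when some listed set $S^\circ$ with $|S^\circ|\le k$ has a fit $x^\circ$ whose vector $u^\circ$ satisfies $|u_j^\circ|\le\tau/2$ for all $j\notin S^\circ$. Return the best fit on a listed set of size at most $k$. The algorithm stops with $\tau\le\max\{s,4\tau_*\}\le16N\sigma$.

We show that $S$ has been listed by then. Otherwise $t_*>\tau$, so $|S|=k$ and $a:=|S\setminus S^\circ|\ge\max\{1,|S^\circ\setminus S|\}$. Consider

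$$(I+E)(x-x^\circ)=(x-u)-(x^\circ-u^\circ).$$

The right side vanishes on $S\cap S^\circ$. Its entries have magnitude at most $t_*/2$ on $S\setminus S^\circ$ and $9t_*/8$ on $S^\circ\setminus S$. Hence $\|x-x^\circ\|\le2t_*\sqrt a$, and so $\|(u-u^\circ)_{S\setminus S^\circ}\|\le t_*\sqrt a/4$. But each of these $a$ entries has magnitude at least $t_*/2$, a contradiction.

There are $N^{O(1)}$ subproblems with $\tau\le16N\sigma$. By Lemma 1(ii), with unit weights and $p=\lceil C\ell\rceil$, all sets $\mathcal C$ have fewer than $K$ elements with probability $1-O(N^{-3})$. Then $\omega(\mathcal C)\le\tau\delta\sqrt K+n\epsilon$, and

$$\ell^2\omega(\mathcal C)/s=O\big(1+\ell^4k\delta^2\tau^2/s^2\big).$$

Apply (6) and Markov's inequality to each of the $O(\ell)$ values of $\tau$. ∎

## 4. Computational limits

### 4.1. All algorithms

We use a standard consequence of the randomized exponential time hypothesis (ETH), obtained by combining Impagliazzo et al. (2001), Dinur (2007), and Papadimitriou and Yannakakis (1991). There are constants $b$, $C$ and $\epsilon_1\in(0,1)$ such that no randomized algorithm finds a $(1-\epsilon_1)$-approximate maximum independent set in $p$-vertex graphs of degree at most $b$ in time $2^{p/\log^Cp}$. In this subsection, time is measured in bit operations.

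**Proposition 3.** Assume the randomized ETH and fix $\epsilon_0\in(0,1)$. No algorithm solves (REG) under (1) with probability $2/3$ in time

$$N^{O(1)}\exp\big(\Delta^{1-\epsilon_0}\log^{O(1)}N\big),$$

even on instances with $\Delta\le n^{\epsilon_0}$. The same holds in the setting of Theorem 2(a), with $q=0$ and $(1+\mu/s^2)k\delta^2$ in place of $\Delta$.

*Proof.* Given a graph, let $E$ be $e=1/(8b)$ times its adjacency matrix, padded with zeros to size $n=\lceil p^{2/\epsilon_0}\rceil$. Take $A=(I+E)^{1/2}$, $\gamma=\infty$, $\mu=1$ and $\sigma=e\epsilon_1/(40\sqrt{\log n})$. Choose $y_0$ so that $c_i$ has mean $1+e/2$ on the vertices and mean zero elsewhere. With high probability, $\|\xi\|_\infty\le e\epsilon_1/10$.

An optimal support $S$ then consists of vertices. From $x_S=c_S-E_{SS}x_S$ we get $\|x\|_\infty\le2$, and hence $x_S>0$. Stability gives $x_i\ge1$ on $S$. If $i\in S$ had a neighbor in $S$, then $x_i\le1+0.6e-e<1$. So $S$ is independent.

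An independent set has objective value $\|y\|^2-\sum_{i\in S}(c_i^2-1)$, and the terms $c_i^2-1$ agree within a factor $1-\epsilon_1$. Thus $S$ is a $(1-\epsilon_1)$-approximation. With $k=p$ and $\delta=1/8$, both parameters in the statement are $O(p\log p)$, and $N=p^{O(1)}$. ∎

*Remark 2.* Without noise, the reduction finds a maximum independent set for arbitrarily small $e>0$. For worst-case $y$, (REG) is therefore NP-hard however small $\|E\|_F$ is.

### 4.2. Perspective relaxations

Consider branch-and-bound on $z$ with pruning by bound. We allow each node to choose any diagonal $\Gamma\succeq0$ such that $Q-\Gamma\succeq0$ on the variables not fixed to zero. Omitting the constant $\|y\|^2$, its bound is

$$\min_{x,\ z\in[0,1]^n}\ x'(Q-\Gamma)x+\sum_i\Gamma_{ii}\frac{x_i^2}{z_i}-2c'x+\mu\sum_iz_i, \tag{8}$$

subject to its fixings. This includes the optimal perspective relaxation (Dong et al., 2015). A node may also fix a variable whenever the opposite value raises (8) above an upper bound, which covers the rules of Atamtürk and Gómez (2020).

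**Proposition 4.** Fix $0<\theta\le10^{-3}$. Let $E_{ij}=-\theta/n$ for $i\ne j$, and take $A=(I/2+E)^{1/2}$, $\gamma=2$, $\mu=1$, $\sigma^2=2$ and $y_0=0$. Theorem 1 solves these instances in expected polynomial time. With probability tending to one, every method as above fixes no variable at the root and uses $2^{\Omega(n)}$ nodes.

*Proof.* Here $\Sigma=I+2E\succeq I/2$, so $\Delta\le3\theta^2\le10^{-5}$. Also, with probability tending to one, $c$ is within $o(1)$ of a standard Gaussian vector in every coordinate.

Using $-\frac\theta n(\sum_ix_i)^2=\min_a\{na^2/\theta-2a\sum_ix_i\}$, the optimal value is at least

$$\min_a\Big\{na^2/\theta-\sum_i\big((c_i+a)^2-1\big)_+\Big\}.$$

For a standard Gaussian $Z$, the function $\psi(a)=\mathbb E((Z+a)^2-1)_+$ is even and has $\psi''\le4$. Thus $\psi(a)\le\psi(0)+a^2/\theta$. The minimizing $a$ above is bounded, so the uniform law of large numbers shows that the optimal value is at least $-n\psi(0)-o(n)$.

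Now take a node with at most $\alpha n$ fixed variables, and put $g_i=1+\theta/n-\Gamma_{ii}$. Semidefiniteness gives $g_i>0$ and $\sum_i1/g_i\le n/\theta$ over the free variables. The objective in (8) is at most

$$\sum_i\big(g_ix_i^2+\Gamma_{ii}x_i^2/z_i-2c_ix_i+z_i\big).$$

Set $x_i=0$ for fixed variables. For free ones, set $z_i=\mathbf 1\{|c_i|>1\}$ and $x_i=c_iz_i$. The sum is then at most $-n\psi(0)+o(n)+\sum_{i\text{ fixed}}(1+c_i^2)$.

Choose a constant $\rho>0$ with

$$\mathbb E\left[\frac{\mathbf 1\{1/2\le Z\le1-\rho\}}{8(1-Z)}\right]>\frac2\theta.$$

Then the numbers $1/(8(1-c_i))$ with $c_i\in[1/2,1-\rho]$ sum to at least $2n/\theta$, and each is at most $1/(8\rho)$. Free indices with $g_i<8(1-c_i)$ account for at most $n/\theta$ of this sum. So at least $(8\rho/\theta-\alpha)n$ free indices in this range have $g_i\ge8(1-c_i)$. For each of them, setting $x_i=z_i=1/2$ changes its term from zero to

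$$(1-c_i)-g_i/4+\theta/(2n)\le-\rho+o(1).$$

For a small enough constant $\alpha$, the total gain exceeds $\sum_{i\text{ fixed}}(1+c_i^2)$ by $\Omega(n)$, uniformly over the fixed set and $\Gamma$. Every such node therefore has a bound below the optimal value. No pruning or screening occurs at depths below $\lfloor\alpha n\rfloor$. ∎

## 5. Conclusion

Response noise alone is enough to turn safe screening into an exact method whose exponent is quadratic in the correlations between features. No assumption on the size of the true coefficients is needed, and a few strong factors are allowed in (REG).

The bounds are asymptotic, their constants are large, and we have not tested an implementation. Proposition 3 uses specially constructed matrices with a large threshold, so it does not show that $k^2/m$ is the right exponent for Gaussian matrices. It also remains open whether Theorem 1 can be made polynomial for every constant $\Delta$, and whether Theorem 2(b) extends to $q>0$.
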